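# Repeated bias correction of a parametric start: convergence and exact efficiency for analytic departures on the unit interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what happens when the multiplicative bias correction of a parametric density estimate is made $k$ times, with $k$ growing or infinite. We work on $[0,1]$ with the Bernstein–Durrmeyer kernel, a binomial mixture of beta kernels. The iteration has a positive limit exactly when the sample carries a positive quadrature rule of the kernel's degree. Suppose that the start is a positive exponential family with polynomial statistics, and that the true log-density departs from it by an analytic function. With a suitable smoothing parameter, the limit then attains the asymptotic minimax mean squared error, constant included, at all interior and boundary points. With $k=(\log n)^A$ corrections, $A>1$, and an effective degree of at most $n^{1/5}$, the best efficiency in mean integrated squared error tends to $\sqrt{1-1/A}$.

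*MSC:* 62G07, 62G20

*Keywords:* Asymmetric kernel; Asymptotic efficiency; Boosting; Boundary effect; Multiplicative bias correction

## 1. Introduction

The goal of this paper is to find out how far multiplicative bias correction ("MBC") can improve a density estimator. Let $X_1,\dots,X_n$ be a sample from a density $f$ on $[0,1]$, and let $g>0$ be an initial estimate. We study the recursion

$$\tilde f_0=g,\qquad \tilde f_{j+1}(x)=\tilde f_j(x)\left\{\frac1n\sum_{i=1}^n\frac{K(x,X_i)}{\tilde f_j(X_i)}\right\}.\tag{1}$$

For a smoothing parameter $b=1/M$, with $M$ a positive integer, the kernel is

$$K(x,u)=\sum_{l=0}^M\binom Ml x^l(1-x)^{M-l}\,\frac{u^l(1-u)^{M-l}}{B(l+1,M-l+1)}.\tag{2}$$

Thus each correction factor is computed with the beta kernel of Chen (1999) at the design points $l/M$, and is extended to $[0,1]$ by its Bernstein polynomial. This is the Bernstein–Durrmeyer kernel, used for density estimation by Ciesielski (1988). It is skewed as a function of $u$, but satisfies $K(x,u)=K(u,x)$.

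The first steps of (1) are well understood for other kernels. First, one correction of a parametric fit is the estimator of Hjort and Glad (1995), carried over to asymmetric kernels by Hagmann and Scaillet (2007). Second, two corrections of a constant give the estimator of Jones et al. (1995). Third, two corrections of a parametric fit were proposed by Jones et al. (1999) and studied for asymmetric kernels by Hirukawa and Sakudo (2019). The second correction improves the mean integrated squared error ("MISE") from order $n^{-4/5}$ to $n^{-8/9}$. However, both of the last two papers report mixed simulation results, which leaves open how many corrections one should make.

Nonnegative estimators with a bias of any fixed order are available (Ruppert and Cline, 1994; Igarashi and Kakizawa, 2020). Di Marzio and Taylor (2004) relate MBC to boosting, and a growing number of iterations has been analyzed for linear boosting in regression (Bühlmann and Yu, 2003). Recursion (1) is nonlinear and reuses the same data at every step, so expansions for fixed $k$ do not describe it as $k\to\infty$. To our knowledge, no risk theory for that regime has been published.

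This paper gives such a theory for the kernel (2). Theorem 1 characterizes the samples for which (1) converges. Theorem 2 approximates the effect of sampling error by a linear filter, uniformly in the number of steps, provided that the start is close to $f$ and the sampling error is small.

The risk results concern a positive exponential-family start from which $\log f$ departs by an analytic function, not necessarily small.

- If $k$ grows faster than every power of $\log n$, or $k=\infty$, a suitably smoothed estimator attains the exact asymptotic minimax mean squared error ("MSE") at all points of $[0,1]$ simultaneously (Theorem 3). Its MISE is of order $\log n/n$.
- Among smoothing parameters whose effective degree is at most $n^{1/5}$, this growth of $k$ is also necessary. With $k=(\log n)^A$, the best limiting MISE efficiency is $\sqrt{1-1/A}$ for $A>1$ and zero for $A\le1$ (Theorem 4).

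Exact bounds for analytic functions are known for densities on the line (Golubev and Levit, 1996; Efromovich, 2008) and for regression on an interval (Artiles and Levit, 2003). They are attained there by Fourier or series methods. Our lower bound is of the same type. What is new is that repeated correction with a nonnegative kernel reaches it.

Section 2 defines the estimator and proves these results. Section 3 gives a data-driven choice of the smoothing parameter, and Section 4 concludes.

As for notation, $B(\cdot,\cdot)$ is the beta function. The letters $c$ and $C$ denote positive constants that do not depend on $n,k,M,x$ or on the density within a given class. A function is identified with the measure having it as density, and $Ka(x)=\int K(x,u)\,a(du)$. We write $\eta=\sqrt{\log n/n}$ and $\ell=\log\log n$.

## 2. The repeated MBC estimator

### 2.1. Definition

Let $P_m$ be the Legendre polynomial on $[0,1]$ with $P_m(1)=1$, and let $p_m=\sqrt{2m+1}\,P_m$ be its orthonormal version. Put

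$$\kappa_m(x,u)=\sum_{i\le m}p_i(x)p_i(u),\qquad \kappa_m(x)=\kappa_m(x,x).$$

Let $E_\gamma=\{(1+\cosh w)/2:|\mathrm{Re}\,w|<\gamma\}$, an ellipse with foci $0$ and $1$. We use three classical facts (Szegő, 1975; Nevai, 1979; Trefethen, 2013).

**(P1)** $|P_m|\le1$ on $[0,1]$, and $P_lP_m$ is a convex combination of $P_0,\dots,P_{l+m}$.

**(P2)** With $s_m(x)=\min[m+1,\{x(1-x)\}^{-1/2}]$, we have $p_m^2\le Cs_m$ and $\kappa_m\ge cms_m$. Moreover, $\kappa_m(x)/m\to1/\{\pi\sqrt{x(1-x)}\}$ on $(0,1)$, and hence in $L^1$ by Scheffé's lemma.

**(P3)** $|P_m|\le e^{\gamma m}$ on $E_\gamma$. If $\psi$ is analytic with $|\psi|\le1$ on $E_\gamma$, then $|\int\psi P_m|\le C_\gamma e^{-\gamma m}$.

By Derriennic (1981),

$$K(x,u)=\sum_{m=0}^M\lambda_mp_m(x)p_m(u),\qquad\lambda_m=\prod_{i=1}^m\frac{M+1-i}{M+1+i}.$$

We set $\lambda_m=0$ for $m>M$. For $1\le m\le M$ we have $-\log\lambda_m=2\sum_{i\le m}\operatorname{artanh}\{i/(M+1)\}$, so that

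$$1-\lambda_m\le\frac{m(m+1)}M,\qquad 1\le\frac{-(M+1)\log\lambda_m}{m(m+1)}\le\left\{1-\frac{m^2}{(M+1)^2}\right\}^{-1}.\tag{3}$$

For $2\le k\le\infty$, define the *effective degree* $N$, the multiplier $\chi$ and the filter $F_J$ by

$$N=\max\{m\le M:k\lambda_m\ge1\},\qquad\chi_m=\min(1,k\lambda_m),\qquad F_J=I-(I-K)^J.$$

When $k=\infty$, we have $N=M$, and both $\chi$ and $F_\infty$ are the projection onto degrees at most $M$. We always assume $N\ge1$. Since $-\log\lambda_m$ is convex in $m$, for finite $k$

$$k\lambda_m\ge k^{1-m/N}\quad(m\le N),\qquad k\lambda_m\le k^{1-m/(N+1)}\quad(m>N).\tag{4}$$

For all $k$, it follows that

$$\sum_m(2m+1)\chi_m\le CN^2,\qquad\frac{(N+2)^2}{M+1}\ge\frac12\min(\log k,N).\tag{5}$$

The second inequality is immediate if $N+1\ge(M+1)/2$. Otherwise it follows from (3) at $m=N+1$. In particular, $N\le M\le CN^2$.

For given $k$, every value of $N$ is obtained from some $M$. Indeed, $N\to\infty$ as $M\to\infty$. Also $N$ increases by at most one at a time, because $\lambda_{m+1}$ for $M+1$ is at most $\lambda_m$ for $M$.

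We let $\tilde f_\infty$ be the uniform limit of (1) if it exists and is strictly positive, and put $\tilde f_\infty=g$ otherwise. Risks are computed for

$$\hat f_k=\min(\tilde f_k,B_n),\qquad\text{where } B_n\to\infty\text{ and }B_n\le n.$$

The cap serves only to control an event of probability $O(n^{-4})$.

### 2.2. Existence of the limit

The weights $1/\{n\tilde f_j(X_i)\}$ follow a multiplicative algorithm known from image reconstruction (Eggermont, 1990; Pipe and Menon, 1999). The next proof adapts the entropy argument of Eggermont and a matrix inequality of Lee and Seung (2001).

**Theorem 1.** *Let $X_1,\dots,X_n\in(0,1)$, and let $g$ be positive and continuous on $[0,1]$. Then $\tilde f_j$ converges uniformly to a strictly positive function if and only if there are $w_1,\dots,w_n>0$ such that*

$$\sum_iw_iq(X_i)=\int_0^1q\quad\text{for every polynomial }q\text{ of degree at most }M.\tag{6}$$

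*In that case, $w_i=1/\{n\tilde f_\infty(X_i)\}$ satisfies (6).*

**Proof.** If the limit exists, its correction factor is identically one. This is (6) for the stated weights, because $\lambda_m>0$ for $m\le M$.

Conversely, suppose that (6) holds. The matrix $G=\{K(X_i,X_l)\}$ is positive semidefinite with positive entries. Moreover, $Gw=\mathbf 1$ and $\sum w_i=1$. One step of (1) changes the weights $\mu$ into $\mu_i^+=\mu_i/(G\mu)_i$. Let $D=\operatorname{diag}(1/\mu^+_i)$. For every vector $z$,

$$z'(D-G)z=\tfrac12\sum_{i,l}G_{il}\mu_i\mu_l(z_i/\mu_i-z_l/\mu_l)^2\ge0.$$

Hence $\sum\mu_i^+=\mu^{+\prime}D\mu^+\ge\mu^{+\prime}G\mu^+\ge(\sum\mu_i^+)^2$, where the last inequality keeps only the term $m=0$ of $K$. So $\sum\mu_i\le1$ after the first step. From then on, Jensen's inequality gives

$$\sum_iw_i\log(\mu_i^+/\mu_i)\ge-\log(w'G\mu)=-\log\sum_i\mu_i\ge0.$$

As every $\mu_i$ is at most one, all weights stay bounded away from zero.

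Now put $z=G\mu-\mathbf 1$ and $Q(\mu)=(\mu-w)'G(\mu-w)$. Since $\mu^+=\mu-D^{-1}z$ and $G\le D$, we get $Q(\mu^+)\le Q(\mu)-z'D^{-1}z$. Furthermore, $|z|^2$ is at least $Q(\mu)$ times the smallest nonzero eigenvalue of $G$. Thus $Q$ decreases geometrically.

By the Cauchy–Schwarz inequality, the correction factor at $x$ differs from one by at most $\{K(x,x)Q(\mu)\}^{1/2}$. The product of these positive factors therefore converges uniformly to a positive function. ■

### 2.3. A linear approximation for any number of corrections

For a function or finite measure $a$, let $a[m]=(2m+1)\int P_m\,da$ be its Legendre coefficients. More generally, we allow any formal series $\sum a[m]P_m$ with $a[m]=O(m+1)$.

Write $\langle a\rangle=\sum|a[m]|P_m$, and write $a\preceq a'$ if $a[m]\le a'[m]$ for all $m$. Let $\Pi_m$ retain the degrees at most $m$, and let $\Pi_m^\perp=I-\Pi_m$. Besides the $L^2$ norm $\|\cdot\|_2$, we use

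$$\|a\|_1=\sum_m|a[m]|,\qquad\|a\|_0=\sup_m\frac{|a[m]|}{2m+1},\qquad\|a\|_*=\sup_l\|\chi^{1/2}(P_l\langle a\rangle)\|_2.$$

Here $\|\cdot\|_1$ is a norm on coefficients, and it dominates the supremum norm. All four norms are increasing functions of the $|a[m]|$.

By (P1), for each of these norms,

$$\langle\varphi a\rangle\preceq\langle\varphi\rangle\langle a\rangle,\qquad\|\varphi a\|\le\|\varphi\|_1\|a\|.\tag{7}$$

For $\|\cdot\|_*$, this holds because $P_l\langle\varphi\rangle$ is a nonnegative combination of Legendre polynomials with total weight $\|\varphi\|_1$. From (5), (7) and the Cauchy–Schwarz inequality,

$$\|a\|_*\le\min(\|a\|_2,\,CN\|a\|_0),\qquad\|\chi a\|_2\le\|a\|_*,\qquad\|\chi a\|_1\le CN\|a\|_*.\tag{8}$$

Suppose that $y_{j+1}=(I-K)y_j+w_j$, and put $S_J=\langle y_0\rangle+\sum_{j<J}\langle w_j\rangle$. Solving the recursion one coefficient at a time gives

$$\langle y_j\rangle\preceq S_J\ \ (j\le J),\qquad\sum_{j\le J}\langle Ky_j\rangle\preceq F_{J+1}S_J,\qquad\sum_{j<J}Ky_j=F_Jy_0+\sum_{j<J}F_{J-1-j}w_j.\tag{9}$$

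The multipliers of $F_J$ lie in $[0,1]$, and in $[0,\chi_m]$ if $J\le k$.

Without sampling error, the ratio of $f$ to its estimate would follow the recursion

$$\rho_0=f/g,\qquad\rho_{j+1}=\rho_j/K\rho_j.$$

The next lemma bounds this whole trajectory by one series. It combines Cauchy's method of majorants with coefficient estimates like those of Lei and Lin (2011) for the Navier–Stokes equations. Let $\mathcal W(z)=(1-\sqrt{1-4z})/2$. This function has nonnegative Taylor coefficients, solves $\mathcal W=z+\mathcal W^2$, and is at most $2z$ on $[0,1/4]$.

**Lemma 1.** *Put $v_j=\rho_j-1$, suppose that $\|v_0\|_1\le1/8$, and let $W=\mathcal W(\langle v_0\rangle)$. Then $v_j$ converges in $\|\cdot\|_1$, and for all $J\le\infty$*

$$\langle v_J\rangle\preceq W,\qquad\sum_{j\ge0}\langle Kv_j\rangle\preceq W,\qquad\langle v_J-(I-K)^Jv_0\rangle\preceq W^2.$$

*Moreover, for $m\le M$ and $\|\cdot\|$ equal to $\|\cdot\|_1$ or $\|\cdot\|_2$,*

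$$\|v_J\|\le2(1-\lambda_m)^J\|v_0\|+2\|\Pi_m^\perp W\|.\tag{10}$$

**Proof.** The identity $\rho_{j+1}(1+Kv_j)=\rho_j$ can be written as

$$v_{j+1}=(I-K)v_j-(Kv_j)v_{j+1}.\tag{11}$$

Let $U_J=\sum_{j<J}\langle Kv_j\rangle$, and let $V_J$ be the coefficientwise maximum of $\langle v_0\rangle,\dots,\langle v_J\rangle$. Suppose that $U_J\preceq W$, which is true for $J=0$. Since $\|W\|_1\le1/4$, each $1+Kv_j$ with $j<J$ has an inverse of finite norm. Thus $\|V_J\|_1<\infty$.

By (9), $V_J\preceq\langle v_0\rangle+WV_J$. Iterating this inequality yields $V_J\preceq\langle v_0\rangle/(1-W)=W$. Then (9) gives $U_{J+1}\preceq\langle v_0\rangle+W^2=W$, which completes the induction. The third majorization follows from (11). Convergence follows from $\sum\|Kv_j\|_1<\infty$.

For (10), put $a_j=\|\Pi_mv_j\|$ and $q_j=\|Kv_j\|_1$. By (11),

$$(1-q_j)a_{j+1}\le(1-\lambda_m)a_j+q_j\|\Pi_m^\perp W\|.$$

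Since $\sum q_j\le1/4$, we obtain $a_J\le\frac43\{(1-\lambda_m)^Ja_0+\frac14\|\Pi_m^\perp W\|\}$. Adding $\|\Pi_m^\perp v_J\|\le\|\Pi_m^\perp W\|$ proves (10). ■

Sampling error enters through the signed measure

$$\xi=\frac1n\sum_{i=1}^n\frac{\delta_{X_i}}{f(X_i)}-1.$$

The next theorem is deterministic. The start may therefore depend on the data, and may itself be an earlier iterate.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $f$ and $g$ be positive and continuous, let $2\le k\le\infty$, and suppose that*

$$\varepsilon:=\|f/g-1\|_1+N\|\xi\|_*\le c.$$

*Then (1) converges uniformly to a positive limit if $k=\infty$, and for every $J\le k$*

$$\log(\tilde f_J/f)=-\log\rho_J+F_J\xi+R_J,\qquad\|R_J\|_2\le C\varepsilon\|\xi\|_*,\qquad\|R_J\|_1\le C\varepsilon N\|\xi\|_*.$$

**Proof.** The measures $\sigma_j=n^{-1}\sum_i\delta_{X_i}/\tilde f_j(X_i)$ satisfy $\sigma_{j+1}=\sigma_j/K\sigma_j$. This is the recursion of $\rho_j$, so the noise appears only in the initial value $\sigma_0=\rho_0(1+\xi)$.

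Put $y_j=\sigma_j-\rho_j$, $t_j=Ky_j$ and $u_j=Kv_j$. Subtracting the two recursions gives

$$y_{j+1}=(I-K)y_j+w_j,\qquad w_j=-v_{j+1}t_j-(u_j+t_j)y_{j+1},\qquad y_0=\rho_0\xi.$$

Let $T_J=\sum_{j<J}\langle t_j\rangle$. By (9), $T_J\preceq S_J$. Together with Lemma 1, this yields

$$\sum_{j<J}\langle w_j\rangle\preceq(2W+T_J)S_J.\tag{12}$$

For finite $J$, the norm $\|S_J\|_*$ is finite by (8), since $y_0$ and the $w_j$ are finite measures. Take $c\le1/16$, so that $\|W\|_1\le1/8$.

If $\|T_J\|_1\le1/4$, then (7) and (12) give $\|S_J\|_*\le2\|y_0\|_*\le4\|\xi\|_*$. For $J<k$ we also have $T_{J+1}\preceq\chi S_J$, and hence

$$\|T_{J+1}\|_2\le4\|\xi\|_*,\qquad\|T_{J+1}\|_1\le CN\|\xi\|_*\le C\varepsilon.$$

The last bound is at most $1/4$ when $c$ is small. By induction, the bounds on $S_J$ and $T_J$ hold for all finite $J\le k$.

Since $\tilde f_J=g\prod_{j<J}K\sigma_j$ and $f/\rho_J=g\prod_{j<J}K\rho_j$,

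$$\log(\tilde f_J\rho_J/f)=\sum_{j<J}t_j+\sum_{j<J}t_j\int_0^1\{(1+u_j+st_j)^{-1}-1\}\,ds.$$

Applying (9) and (12) to the first sum, we obtain

$$\langle R_J\rangle\preceq\chi\{\langle v_0\rangle\langle\xi\rangle+(2W+T_J)S_J\}+T_J\sum_{r\ge1}(W+T_J)^r.$$

Both bounds on $R_J$ now follow from (7) and (8), because $\|W\|_1+\|T_J\|_1\le C\varepsilon$.

If $k=\infty$, then $\sum_j\|K\sigma_j-1\|_1<\infty$. So the product converges, and the bounds pass to the limit. ■

### 2.4. Convergence properties

The risk calculations use the following conditions.

**Assumption 1.** The observations are i.i.d. with density $f$ on $[0,1]$.

**Assumption 2.** The start is $g=f(\cdot;\hat\theta)$, where $f(x;\theta)\propto g_0(x)\exp\{\theta'h(x)\}$ and $\hat\theta$ maximizes the likelihood over a compact convex set $\Theta$. The function $g_0$ is positive and continuous on $[0,1]$. The components of $h$ are polynomials that, together with $1$, are linearly independent.

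**Assumption 3.** For fixed $\gamma,L>0$ and $0\le\alpha<1/2$, the density $f$ belongs to

$$\mathcal F_n=\{\text{densities }f(\cdot;\theta)e^\psi:\ \theta\in\Theta,\ \psi\text{ analytic with }|\psi|\le Ln^{-\alpha}\text{ on }E_\gamma\}.$$

**Assumption 4.** The sequences $k=k_n$ and $M=M_n$ satisfy $2\le k\le\infty$ and $1\le N\le\sqrt n$.

Assumption 2 covers uniform, truncated exponential and truncated normal starts. In Assumption 3, the case $\alpha=0$ allows a fixed misspecification of any size, whereas $\alpha>0$ describes a nearly correct model. The densities in $\mathcal F_n$ are equicontinuous and are bounded away from zero and infinity, uniformly in $n$. These are the only properties of $\mathcal F_n$ used in the next lemma.

**Lemma 2.** *Let Assumptions 1–4 hold.*

*(i) There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Cn^{-4}$ on which*

$$\|\xi\|_0\le C\eta,\qquad\|\xi\|_*\le C\eta\sqrt N,\qquad|\hat\theta-\theta|\le C\Big(\eta+\sup_{[0,1]}|\psi|\Big).$$

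*If $\psi=0$, then also $E|\hat\theta-\theta|^2\le C/n$.*

*(ii) Uniformly in $x$ and $f$, for $\varphi=f$ or $\varphi=1/f$ and as $m\to\infty$,*

$$\int\kappa_m(x,u)^2\varphi(u)\,du\sim\varphi(x)\kappa_m(x).\tag{13}$$

*If $k,N\to\infty$ and $k-2\le J\le k$, then uniformly $E\{f(x)F_J\xi(x)\}^2\sim f(x)\kappa_N(x)/n$.*

**Proof.** (i) The variable $P_m(X_1)/f(X_1)$ is bounded, and its variance is at most $C/(m+1)$. Bernstein's inequality and a union bound give, with probability $1-O(n^{-4})$,

$$\Big|\int P_m\,d\xi\Big|\le C\eta\min(m+1,\sqrt n)^{-1/2}\qquad(m\le n^{10}).$$

With probability $1-O(n^{-5})$, every $X_i(1-X_i)$ is at least $n^{-6}$. Then (P2) extends this bound to $m>n^{10}$. By (8),

$$\|\xi\|_*\le\|\Pi_N\xi\|_2+CN\|\Pi_N^\perp\xi\|_0\le C\eta\sqrt N.$$

Strong concavity of the log-likelihood on $\Theta$ gives $|\hat\theta-\theta|\le C|n^{-1}\sum h(X_i)-\int hf(\cdot;\theta)|$. Hoeffding's inequality and a variance bound prove the remaining claims.

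(ii) The Christoffel–Darboux formula and (P2) give

$$\int(u-x)^2\kappa_m(x,u)^2du\le p_m(x)^2+p_{m+1}(x)^2\le C\kappa_m(x)/m.$$

So the probability density $\kappa_m(x,\cdot)^2/\kappa_m(x)$ concentrates at $x$, uniformly. This proves (13).

Fix $\delta\in(0,1)$. By (4), the $m$th multiplier of $F_J$ is within $\exp(-k^\delta/2)$ of one if $m\le(1-\delta)N$. Its square is at most $k^{-\delta}2^{1-m/(N+1)}$ if $m\ge(1+\delta)(N+1)$. Since $p_m^2\le C(1+m/N)s_N$, the kernel of $F_J$ satisfies

$$\|F_J(x,\cdot)-\kappa_N(x,\cdot)\|_2^2\le\{C\delta+o(1)\}\kappa_N(x).$$

Finally, $nE\{F_J\xi(x)\}^2=\int F_J(x,u)^2f(u)^{-1}du-1$. Apply (13) and let $\delta\to0$. ■

Both $\hat f_k$ and $F_J\xi$ are bounded by $Cn$. Hence $\mathcal E^c$ contributes only $O(n^{-2})$ to the risks below.

The benchmark degree and risk are

$$N^*=\left\lfloor\frac{(1-2\alpha)\log n}{2\gamma}\right\rfloor,\qquad V_n(f)=\frac1n\int_0^1f(x)\kappa_{N^*}(x)\,dx.$$

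We can now state the first main result.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(i) Suppose that $\log k/\log\log n\to\infty$, where $k=\infty$ is allowed. Suppose also that $N=O(\log n)$ and $\liminf N/N^*>1$. Then, uniformly in $x\in[0,1]$ and $f\in\mathcal F_n$,*

$$MSE\{\hat f_k(x)\}\sim f(x)\kappa_N(x)/n.$$

*Moreover, $\{\hat f_k(x)-f(x)\}/\sqrt{f(x)\kappa_N(x)/n}$ is asymptotically standard normal.*

*(ii) Every estimator $\bar f$ satisfies*

$$\inf_{x\in[0,1]}\sup_{f\in\mathcal F_n}\frac{MSE\{\bar f(x)\}}{f(x)\kappa_{N^*}(x)/n}\ge1-o(1),\qquad\sup_{f\in\mathcal F_n}\frac{MISE(\bar f)}{V_n(f)}\ge1-o(1).$$

*(iii) For $k$ as in (i), there is a sequence $M_n$ such that*

$$\sup_{x\in[0,1]}\sup_{f\in\mathcal F_n}\frac{MSE\{\hat f_k(x)\}}{f(x)\kappa_{N^*}(x)/n}\to1.$$

**Proof.** (i) We work on $\mathcal E$ and show first that two corrections produce a start to which Theorem 2 applies.

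For nondecreasing weights with $\omega_0=1$ and $\omega_{l+m}\le\omega_l\omega_m$, the norm $\|a\|_\omega=\sum\omega_m|a[m]|$ is submultiplicative by (P1). The operator $K$ is a contraction for it. Write $\|\cdot\|_{(t)}$ when $\omega_m=e^{tm}$.

By Lemma 2, $\log\rho_0$ is analytic and bounded by $Cn^{-\alpha}$ on $E_\gamma$. By (3), $\|(I-K)a\|_{(t)}\le CM^{-1}\|a\|_{(t')}$ for fixed $t<t'$. Using (P3) and the identity

$$\rho_{j+1}=\{1-\rho_j^{-1}(I-K)(\rho_j-1)\}^{-1},\tag{14}$$

we find successively, for each fixed $t\in[0,\gamma)$ and all large $M$,

$$\|\rho_j^{\pm1}-1\|_{(t)}\le Cn^{-\alpha}M^{-j},\qquad j=0,1,2.\tag{15}$$

Choose $\gamma'<\gamma$ and $\delta>0$ so that $m_0=\lceil\gamma N^*/\gamma'\rceil\le(1-\delta)N$ for large $n$. Put

$$\Omega=e^{\gamma N^*}\asymp n^{1/2-\alpha},\qquad\omega_m=\min(e^{\gamma'm},\Omega).$$

The actual ratios $r_j=f/\tilde f_j$ satisfy $r_0=\rho_0$ and $r_{j+1}=r_j/\{Kr_j+K(r_j\xi)\}$. By (7),

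$$\|K(r_j\xi)\|_\omega\le C\|r_j\|_1\zeta,\qquad\zeta=\eta\sum_m(2m+1)\lambda_m\omega_m.$$

Splitting this sum at $N^*/2$ and using (3), we get

$$\zeta\le\eta(M+1)^2\left[\sqrt\Omega+\Omega\exp\left\{-\frac{(N^*)^2}{4(M+1)}\right\}\right].$$

By (5), $M\le C\log^2n$ and $(N^*)^2/(M\ell)\to\infty$. The exponential is thus smaller than every negative power of $\log n$, and $\zeta=o(n^{-\alpha}M^{-2})$.

For $j=0,1$, the inverse $(K\rho_j)^{-1}=\rho_{j+1}/\rho_j$ is bounded in $\|\cdot\|_\omega$. Neumann series therefore give $\|r_j-\rho_j\|_\omega\le C\zeta$ for $j=1,2$. With (15), this yields

$$\|r_2-1\|_\omega\le Cn^{-\alpha}M^{-2}.$$

Now apply Lemma 1 and Theorem 2 with the start $\tilde f_2$ and $J=k-2$. The majorant $W=\mathcal W(\langle r_2-1\rangle)$ satisfies

$$\|\Pi_{m_0}^\perp W\|_1\le\|W\|_\omega/\Omega\le Cn^{-1/2}.$$

By (4), $(1-\lambda_{m_0})^{k-2}\le\exp(-k^\delta/2)\le1/n$. So (10) shows that the noise-free term is $O(n^{-1/2})$.

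Next, $\varepsilon\le CN^{-2}$, so that $\|R_{k-2}\|_1\le C\eta/\sqrt N=O(n^{-1/2})$. Also $\|F_{k-2}\xi\|_1\le CN^{3/2}\eta=o(n^{-1/4})$. Exponentiating, we conclude that

$$\sup_x|\tilde f_k(x)-f(x)-f(x)F_{k-2}\xi(x)|\le Cn^{-1/2}.$$

Since $\kappa_N(x)\ge cN\to\infty$, Lemma 2(ii) gives the MSE. The linear term is an average of centered i.i.d. variables bounded by $C\log^2n$, so Lindeberg's theorem gives normality.

(ii) Fix $f_0=f(\cdot;\theta)$ and $\delta\in(0,1)$. Put $m=\lfloor(1-\delta)N^*\rfloor$ and $\tau=n^{-1/2}\log n$, and define

$$f_t=f_0\Big\{1+\sum_{i=1}^mt_i\Big(p_i-\int p_if_0\Big)\Big\},\qquad|t_i|\le\tau.$$

By (P3), the sum is at most $C\tau m^{3/2}e^{\gamma m}=o(n^{-\alpha})$ in modulus on $E_\gamma$. Hence $f_t\in\mathcal F_n$ for large $n$, and $f_t/f_0\to1$ uniformly.

Give the $t_i$ independent priors with density $\tau^{-1}\cos^2\{\pi t/(2\tau)\}$. Consider the direction $(p_1(x),\dots,p_m(x))$. In this direction the derivative of $f_t(x)$ is

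$$f_0(x)\Big\{\kappa_m(x)-\int\kappa_m(x,u)f_0(u)\,du\Big\}\sim f_0(x)\kappa_m(x),$$

because the integral is $O\{\kappa_m(x)^{1/2}\}$. By (13), the Fisher information of the sample is at most $\{1+o(1)\}nf_0(x)\kappa_m(x)$. That of the prior is $\pi^2\kappa_m(x)/\tau^2=o\{n\kappa_m(x)\}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes MSE from below by the squared derivative divided by the total expected information. This gives $\{1-o(1)\}f_0(x)\kappa_m(x)/n$, uniformly in $x$. By (P2), $\kappa_m\ge\{1-C\delta-o(1)\}\kappa_{N^*}$. The prior does not depend on $x$, so the bound can also be integrated over $x$. Now let $\delta\to0$.

(iii) For each $\delta\in(0,1)$, choose $M$ so that $N=\lceil(1+\delta)N^*\rceil$. By (i) and (P2), the upper limit of the ratio is at most $1+C\delta$. Let $\delta$ tend to zero slowly enough with $n$, and use (ii). ■

With fewer corrections we need an $L^2$ version of the first part of this proof. Define the Sobolev norm

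$$\|a\|_{H^\beta}^2=\sum_m(1+m)^{2\beta}\frac{a[m]^2}{2m+1}.$$

For $\beta>1$, the Cauchy–Schwarz inequality gives $\|a\|_1\le C\|a\|_{H^\beta}$.

**Lemma 3.** *Let Assumptions 1 and 4 hold, with $c\le f\le C$. Let $\beta>1$ and $\varepsilon_n\sqrt{\log n}\to0$. Suppose that on an event $\mathcal E$*

$$\|\xi\|_*\le C\eta\sqrt N,\qquad\|\rho_0^{\pm1}\|_{H^\beta}\le C,\qquad\|\rho_1-1\|_1+N^{3/2}\eta\le\varepsilon_n.$$

*Put $W_1=\mathcal W(\langle\rho_1-1\rangle)$. Then on $\mathcal E$ we have $\tilde f_k/f\to1$ uniformly and, for $m\le M$,*

$$\|\log(\tilde f_k/f)-F_{k-1}\xi\|_2\le C\{(1-\lambda_m)^{k-1}+\|\Pi_m^\perp W_1\|_2+Y\}+o(\sqrt{N/n}),$$

*where $EY^2\le C\sqrt M/n$.*

**Proof.** Let $e=K(\rho_0\xi)$. By (7) and (8), $\|e\|_1\le C\varepsilon_n$. Expanding $\rho_0$ and using the Cauchy–Schwarz inequality gives $\|e\|_2\le\|\rho_0\|_{H^\beta}Y$, where

$$Y^2=\sum_l(2l+1)(1+l)^{-2\beta}\|K(P_l\xi)\|_2^2.$$

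By (3), $E\|K(P_l\xi)\|_2^2\le Cn^{-1}\sum_m\lambda_m^2\le C\sqrt M/n$. This proves the bound on $EY^2$.

We have $r_1=f/\tilde f_1=\rho_1/(1+e\rho_1/\rho_0)$. Hence $d=r_1-\rho_1$ satisfies $\|d\|_1\le C\varepsilon_n$ and $\|d\|_2\le CY$.

The majorant for the start $\tilde f_1$ is dominated by $W'=\mathcal W(\langle\rho_1-1\rangle+\langle d\rangle)$. The quadratic equation for $\mathcal W$ gives

$$W'-W_1=\langle d\rangle/(1-W'-W_1),$$

so that $\|W'-W_1\|_2\le CY$. Now apply (10) and Theorem 2 with the start $\tilde f_1$. The remainder has $L^2$ norm at most $C\varepsilon_n\eta\sqrt N=o(\sqrt{N/n})$. All three terms of the expansion are $O(\varepsilon_n)$ in $\|\cdot\|_1$, which gives the uniform convergence. ■

The second main result determines the cost of stopping early.

**Theorem 4.** *Let Assumptions 1–3 hold, let $k\ge2$, and suppose that $\log k/\log\log n\to A\in[0,\infty]$. Then*

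$$\inf_{M:\,1\le N\le n^{1/5}}\ \sup_{f\in\mathcal F_n}\frac{MISE(\hat f_k)}{V_n(f)}\ \longrightarrow\ \begin{cases}(1-1/A)^{-1/2},&1<A\le\infty,\\ \infty,&0\le A\le1.\end{cases}$$

**Proof.** Theorem 3 covers $A=\infty$, so let $A$ be finite.

*Upper bound.* Let $A>1$, $0<\delta<A-1$ and $0<\gamma'<\gamma$. Take

$$m_0=\lceil\gamma N^*/\gamma'\rceil,\qquad M=\lceil m_0^2/\{(A-1-\delta)\ell\}\rceil.$$

By (3),

$$k\lambda_{m_0}=(\log n)^{1+\delta+o(1)},\qquad N\sim m_0\sqrt{A/(A-1-\delta)},\qquad\sqrt M=o(N).$$

The estimate (15) does not involve $k$. It verifies the conditions of Lemma 3 with $\varepsilon_n=C/M$, and it gives

$$\|\Pi_{m_0}^\perp W_1\|_2\le Cn^{-\alpha}e^{-\gamma'm_0}\le Cn^{-1/2}.$$

At $m=m_0$, the bound in Lemma 3 therefore has mean square $o(N/n)$. By Lemma 2(ii) and (P2),

$$MISE(\hat f_k)\sim\frac1n\int f\kappa_N\sim\frac N{N^*}V_n(f).$$

Let $\delta\to0$ and $\gamma'\to\gamma$.

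*Lower bound.* Fix $A'>\max(A,1)$, so that $k\le(\log n)^{A'}$ eventually. It suffices to consider a subsequence, and choices of $M$, along which the maximal MISE is $O(\log n/n)$. Fix $f_0=f(\cdot;\theta)$ and $\delta\in(0,1)$. Put

$$m=\lfloor(1-\delta)N^*\rfloor,\qquad\nu=\delta(1-2\alpha)/4,\qquad t=n^{-1/2+\nu}.$$

First take $f=f_0\{1+t(P_m-\int P_mf_0)\}$. It belongs to $\mathcal F_n$ for large $n$, because $te^{\gamma m}\le n^{-\alpha-\nu}$.

On $\mathcal E$ we have $|\hat\theta-\theta|\le Ct$. Since $h$ has fixed degree, $v_0=f/g-1$ satisfies $\|v_0\|_1\le Ct$ and $v_0[m]=t+O(t^2)$. Theorem 2 applies directly. Since $N\le n^{1/5}$ and $\nu<1/4$,

$$\|R_k\|_2\le C(t+N^{3/2}\eta)\eta\sqrt N=o(n^{-1/2}),\tag{16}$$

and $\tilde f_k/f\to1$ uniformly. By the third majorization in Lemma 1,

$$\{\log(\tilde f_k/f)\}[m]=-t(1-\lambda_m)^k+O(m\eta).$$

The left side is at most $C\sqrt m\|\hat f_k-f\|_2$ in absolute value. Our bound on the MISE thus forces, for large $n$,

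$$(1-\lambda_m)^k\le n^{-\nu/2}.\tag{17}$$

In particular $k\lambda_m\ge1/2$, and (3) shows that $m/M\to0$.

Fix $1<q<q'<A'/(A'-1)$ and let $m'=\lfloor\sqrt q\,m\rfloor$. By (3), $\lambda_{m'}\ge\lambda_m^{q'}$ eventually. We claim that $(1-\lambda_{m'})^k\to0$. If $\lambda_m\le1/2$, then (17) gives $k\lambda_m\ge c\log n$, so that

$$k\lambda_m^{q'}\ge c(\log n)^{q'-A'(q'-1)}\to\infty.$$

If $\lambda_m>1/2$, the claim follows from (17), because $\log(1-\lambda^{q'})/\log(1-\lambda)$ is bounded away from zero on $(1/2,1)$. Hence the multipliers of $F_k$ tend to one uniformly over the degrees at most $m'$.

Now take $f=f_0$. The bound (16) still holds. On $\mathcal E$ the noise-free term is $O(|\hat\theta-\theta|)$, which has mean square $O(1/n)$. For the linear term, the Cauchy–Schwarz inequality and (13) give

$$\int\frac{F_k(x,u)^2}{f_0(u)}\,du\ge\frac{\{\int F_k(x,u)\kappa_{m'}(x,u)\,du\}^2}{\int\kappa_{m'}(x,u)^2f_0(u)\,du}\sim\frac{\kappa_{m'}(x)}{f_0(x)}.$$

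Therefore $\liminf MISE(\hat f_k)/V_n(f_0)\ge(1-\delta)\sqrt q$. Let $\delta\to0$, $q\to A'/(A'-1)$ and $A'\to\max(A,1)$. ■

Table 1 gives the minimax risk of Theorem 3 explicitly.

**Table 1.** Asymptotic minimax risk, with $N^*\sim(1-2\alpha)\log n/(2\gamma)$.

| Criterion | Risk |
|---|---|
| MSE at fixed $x\in(0,1)$ | $N^*f(x)/\{n\pi\sqrt{x(1-x)}\}$ |
| MSE at $x=0$ or $x=1$ | $(N^*)^2f(x)/n$ |
| MISE | $N^*E[\{X_1(1-X_1)\}^{-1/2}]/(n\pi)$ |

Three points deserve comment. First, the factor $\{x(1-x)\}^{-1/2}$ is familiar from the variance of beta kernel estimators. Over Hölder classes, such growth near the boundary prevents minimaxity in $L^p$ for $p\ge4$ (Bertin and Klutchnikoff, 2011; see Ouimet, 2026, for the gamma kernel). Over $\mathcal F_n$, the same factor is part of the information bound, and no estimator can remove it.

Second, the table measures the value of a parametric start. A model that is accurate to order $n^{-\alpha}$ multiplies the risk by $1-2\alpha$ in the interior and by $(1-2\alpha)^2$ at the endpoints.

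Third, a small number of corrections falls short because the filter $F_k$ passes from one to zero gradually. To make the bias polynomially small at degree $N^*$, it must admit noise well beyond that degree. Repetition sharpens the cutoff, and Theorem 4 gives the exact cost of what remains.

## 3. Guidance for practitioners

Hirukawa and Sakudo (2019) choose between the parametric fit and its corrections by inspecting a plot of the standardized correction factor. Theorems 3 and 4 suggest taking $k$ large and selecting only the smoothing parameter. For example, one may take $k=\lceil\exp(\ell^2)\rceil$, and each correction costs $O(nM)$ operations. The selection can be made by a standard hold-out argument (see, e.g., Massart, 2007).

1. Set aside $n_2=\lceil n/\ell\rceil$ observations, and fit the parametric model to the remaining $n_1$.
2. From those $n_1$ observations, compute $\hat f_k$ with cap $\ell$ for each effective degree $N=\lceil(1+1/\ell)^i\rceil\le\sqrt{n_1}$, $i\ge0$. Use the smallest $M$ that gives this degree.
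3. Among these estimates and the parametric fit, let $\bar f$ minimize $Q(\varphi)+\mathrm{pen}(\varphi)$. Here $Q(\varphi)=\int\varphi^2-2n_2^{-1}\sum\varphi(X_i)$, with the sum over the held-out observations. The penalty is zero for the parametric fit and $\sqrt{\log n}/n$ otherwise.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\log k/\log\log n\to\infty$.*

*(i) For all $\gamma,L>0$ and $0\le\alpha<1/2$, we have $\sup_{f\in\mathcal F_n}MISE(\bar f)/V_n(f)\to1$.*

*(ii) For all $\beta>1$ and $L>0$, we have $MISE(\bar f)=O(n^{-2\beta/(2\beta+1)})$, uniformly over densities $f(\cdot;\theta)e^\psi$ with $\theta\in\Theta$ and $\|\psi\|_{H^\beta}\le L$.*

*(iii) If $f=f(\cdot;\theta)$ with $\theta\in\Theta$, then $\bar f$ is the parametric fit with probability tending to one.*

**Proof.** Condition on the first subsample. By Bernstein's inequality, each candidate $\varphi$ satisfies, with probability at least $1-2e^{-t}$,

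$$\big|Q(\varphi)-Q(f)-\|\varphi-f\|_2^2\big|\le\ell^{-1}\|\varphi-f\|_2^2+C\ell t/n_2.$$

There are $O(\ell\log n)$ candidates. A union bound therefore gives a random variable $\Delta\ge0$ with $E\Delta\le C\ell^3/n$ such that, for every candidate,

$$(1-\ell^{-1})\|\bar f-f\|_2^2+\mathrm{pen}(\bar f)\le(1+\ell^{-1})\|\varphi-f\|_2^2+\mathrm{pen}(\varphi)+\Delta.\tag{18}$$

(i) For each $\delta>0$, the grid contains a degree with $N/N^*\to1+\delta$. Also $n_1\sim n$ and $\mathcal F_n\subset\mathcal F_{n_1}$. The penalty and $E\Delta$ are $o(\log n/n)$, so the claim follows from (18) and Theorem 3.

(ii) The class is equicontinuous and bounded away from zero and infinity, so Lemma 2 applies. Choose a candidate with $N\asymp n^{1/(2\beta+1)}$. Then $N^{3/2}\eta=O(n^{-c})$, because $\beta>1$.

By (P1) and the inequality $(1+m_1+\dots+m_r)^\beta\le r^\beta\sum_i(1+m_i)^\beta$,

$$\|a_1\cdots a_r\|_{H^\beta}\le r^\beta\sum_i\|a_i\|_{H^\beta}\prod_{j\ne i}\|a_j\|_1.\tag{19}$$

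As $\log\rho_0$ is bounded in $H^\beta$, so are $\rho_0^{\pm1}$. By (3), for $0<c<\min\{1,(\beta-1)/2\}$,

$$\|(I-K)\rho_0\|_1\le M^{-c}\sum_m(1+m)^{2c}|\rho_0[m]|\le CM^{-c}.$$

Expand (14) and $\mathcal W$ in power series, and use (7) and (19). This gives $\|\rho_1-1\|_1\le CM^{-c}$ and $\|W_1\|_{H^\beta}\le C$.

Now apply Lemma 3 with $m=\lfloor N/2\rfloor$. We have $\|\Pi_m^\perp W_1\|_2\le CN^{-\beta}$, and (4) gives $(1-\lambda_m)^{k-1}\le1/n$. Since $\sqrt M\le CN$, this candidate has MISE at most $C(N^{-2\beta}+N/n)$. The claim follows from (18).

(iii) Take $\varphi$ in (18) to be the parametric fit. The right side then has expectation $O(\ell^3/n)$. By Markov's inequality, the probability of selecting a penalized candidate is $O(\ell^3/\sqrt{\log n})$, which tends to zero. ■

## 4. Conclusion

This paper has followed MBC with the Bernstein–Durrmeyer kernel through an arbitrary number of steps. For analytic departures from a positive exponential-family start on $[0,1]$, the suitably smoothed limit is asymptotically efficient at every point. Within the range of smoothing parameters in Theorem 4, stopping after $(\log n)^A$ steps, $A>1$, lowers the best MISE efficiency to $\sqrt{1-1/A}$.

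The proofs rely on the symmetry $K(x,u)=K(u,x)$ and on a density that is bounded away from zero. They do not cover the unmixed beta kernel or gamma kernels on the half-line. The efficiency statements are asymptotic, their errors may decay slowly, and finite-sample performance has not been examined here.
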